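# Exact gain limits for local stability of vehicular admission control schemes under trip-length uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Passivity-based vehicular admission control (VAC) stabilizes a multi-region traffic network once every region applies enough feedback gain. This guarantee was proved for a model in which trip lengths are implicitly exponential. This paper determines how far it extends to other trip-length distributions, which leave the macroscopic fundamental diagrams and the equilibria unchanged. We study local stability for phase-type trip lengths, constant split ratios, and continuously differentiable, time-invariant schemes that measure only their own region's density. When only the mean trip length is known, we find exactly which steady-state gains allow a guarantee for all networks. Proportional control attains all of them, and controller dynamics add none. The normalized gain must stay below $\pi(1/\sigma-\sigma)$, where $\sigma$ is the share of a region's outflow that continues to other regions. Congestion can be stabilized only up to an explicit limit, and on every network some distributions destabilize integral action. When a variance bound is also known, any passivity index is achievable on all networks, but the least peak gain required grows as the index to the power $\pi/(2\arccos\sigma)$.

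## I. Introduction

Beyond a critical density, an urban road network serves fewer trips as it holds more vehicles. The macroscopic fundamental diagram (MFD) describes this effect for a whole region [2], [3]. It underlies much of the work on regional traffic control, including the stability analysis of perimeter control [4].

*Vehicular admission control* (VAC) regulates the rate at which trips start in each region. Ramp, Kasis and Timotheou [1] proved that decentralized VAC schemes give local stability on any network if their passivity indices are large enough. Their theorem allows static MFD uncertainty, congested operating points and integral action, and it puts no upper limit on the gain. They name dynamic uncertainty as a direction for further work.

One dynamic uncertainty is present in every such network. The model of [1] uses the average trip length of each region and makes the outflow a function of the current density. This is exact when trip lengths are exponential. *Trip-based*, or *bathtub*, models allow other distributions and can have quite different transients [5]–[7]. They have informed predictive control [8], and a recent simulator uses deterministic distances between entries and exits [9]. Distributions with the same mean give the same MFD, so steady-state flow and density data cannot tell them apart.

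The closest stability results that hold for all distributions come from other fields. Paganini et al. [10] treat bandwidth-sharing networks with general file sizes and exogenous arrivals. Bernard and Crauste [11] show that, for a scalar linear delay equation, a fixed delay is the worst distribution with a given mean. To our knowledge, the gains that density feedback can tolerate in a trip-based network have not been determined.

Several of our tools are borrowed. The curve $y\cot y+\mathrm iy$ is the known stability boundary of the integral delay equation with a uniform kernel [12], [13]. Convex hulls of frequency responses give network-independent conditions in congestion control [14]. Rings turn amplification into instability in car-following theory [15]. The gain–phase relation and constant-phase compensators are due to Bode [16].

**Contributions.** For local stability under smooth, time-invariant, decentralized schemes, we obtain the following.

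1. When only mean trip lengths are known, we give an exact local condition on the steady-state gain. It is sufficient on every network for memoryless schemes. It is necessary for any scheme, passive or not, that must work on all rings.
2. In the same setting, integral action fails on every network, and there is an exact limit on the congestion that can be stabilized on all networks. If at most one seventh of each region's outflow ends there, then on a sufficiently long ring *every* design satisfying the condition of [1] is unstable for some trip lengths.
3. When a variance bound is also known, we find the least peak gain of a passive scheme that works on all networks. The upper and lower bounds match up to constants as the passivity index or the congestion level grows.

**Paper structure.** Sections II and III describe the model and the schemes. Section IV states the results, Section V gives three examples, and Section VI concludes. The appendices contain the proofs.

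**Notation.** The imaginary unit is $\mathrm i$, the open right half-plane is $\mathbb C_+$, and $\mathbf 1$ is a vector of ones. A star marks an equilibrium value and $\delta$ a deviation from it. Stability is always local, and "unstable" means not Lyapunov stable.

## II. Problem Formulation

### A. Model description

The network has regions $\mathcal N=\{1,\dots,n\}$, with $n\ge2$. Region $i$ has length $L_i>0$, density $\rho_i$, admitted demand $u_i$ and MFD $g_i$, which includes any static uncertainty. A constant share $w_{ij}\ge0$ of its outflow enters region $j\ne i$, and the remaining share $w_{ii}$ leaves the network. Its *transfer share* is $\sigma_i=1-w_{ii}=\sum_{j\neq i}w_{ij}$. The matrix $W$ has off-diagonal entries $w_{ij}$ and zero diagonal. The dynamics in [1] are

$$L_i\dot\rho_i=-g_i(\rho_i)+\sum_{j\ne i}w_{ji}g_j(\rho_j)+u_i. \tag{1}$$

**Assumption 1.** Each $g_i$ is concave and Lipschitz, $g_i(0)=0$, and $0<\sigma_i<1$.

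We let each vehicle entering region $i$ travel $X_i$ times the region's average trip length, where $X_i$ is drawn independently and has mean one.

**Definition 1.** A *law* is a phase-type distribution with mean one:

$$\Pr(X>x)=\mathbf 1^Te^{Sx}\boldsymbol\alpha,\qquad -\mathbf 1^TS^{-1}\boldsymbol\alpha=1.$$

Here $\boldsymbol\alpha$ is a probability vector, and $S$ is Hurwitz with nonnegative off-diagonal entries and nonpositive column sums.

Phase-type distributions are dense among distributions on $[0,\infty)$ [17] and keep the model finite-dimensional. The Erlang law of order $q$ has variance $1/q$, so high orders describe nearly constant trip lengths.

Let $\mathbf m_i$ list the densities of vehicles in the phases of region $i$. Vehicles move through the phases at a rate proportional to their common speed, and hence to $g_i(\rho_i)/\rho_i$. With outflows $o_i$,

$$
\begin{aligned}
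L_i\dot{\mathbf m}_i&=\frac{g_i(\rho_i)}{\rho_i}S_i\mathbf m_i+\boldsymbol\alpha_i\Big(u_i+\sum_{j\ne i}w_{ji}o_j\Big),\\
\rho_i&=\mathbf 1^T\mathbf m_i,\qquad o_i=-\frac{g_i(\rho_i)}{\rho_i}\mathbf 1^TS_i\mathbf m_i .
\end{aligned}\tag{2}
$$

**Traffic Model 1.** The network obeys (2) and Assumption 1, with an unknown law in each region.

Each region is a generalized bathtub in the sense of [7]. The exponential law, $S_i=-1$, gives $o_i=g_i(\rho_i)$ and recovers (1).

### B. Problem statement

**Problem 1.** For Traffic Model 1, determine which gains and operating points admit decentralized VAC schemes that are stable on all networks:

1. for all laws;
2. for all laws whose variance is at most a given bound.

## III. Vehicular Admission Control Schemes

As in [1], a *scheme* measures only its own region's density:

$$\dot{\mathbf x}_i=\chi_i(\mathbf x_i,-\rho_i),\qquad u_i=y_i(\mathbf x_i,-\rho_i),\tag{3}$$

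where $\mathbf x_i$ is finite-dimensional. The scheme is *memoryless* if it has no state.

### A. Equilibrium points

At an equilibrium of (2) with positive speeds, $\mathbf m_i^*=-\rho_i^*S_i^{-1}\boldsymbol\alpha_i$ and $o_i^*=g_i(\rho_i^*)$. The equilibrium densities, flows and controller states are therefore those of (1), (3), whatever the laws.

**Assumption 2.** At the equilibrium considered, $\rho_i^*$, $g_i(\rho_i^*)$ and $u_i^*$ are positive. The maps $g_i$, $\chi_i$ and $y_i$ are continuously differentiable near it.

Both assumptions hold throughout. Define

$$v_i=\frac{g_i(\rho_i^*)}{\rho_i^*},\qquad \tau_i=\frac{L_i}{v_i},\qquad \kappa_i=1-\frac{g_i'(\rho_i^*)}{v_i}\ge0.$$

Thus $\tau_i$ is the mean time spent in the region, and $\kappa_i$ is the magnitude of the elasticity of speed with respect to density. Free flow corresponds to $\kappa_i<1$ and congestion to $\kappa_i>1$.

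Write the transfer function of the linearized scheme, from $-\delta\rho_i$ to $\delta u_i$, as $v_iK_i(\tau_is)$. The normalized *steady-state gain* is $k_i=K_i(0)$. We set $k_i=\infty$ if $K_i$ has a pole at zero, which is the case of *integral action*. The *peak gain* is $\|K_i\|=\sup_{\mathbb C_+}|K_i|$.

**Definition 2.** A *ring* has $n\ge2$ regions with common $L$, $g$, $\rho^*$ and $\sigma$, and $w_{i,i+1}=\sigma$, with indices modulo $n$. Its schemes and laws may differ between regions.

The equilibrium admission on a ring is $u^*=(1-\sigma)g(\rho^*)$. It does not depend on $n$, so one scheme can be installed in rings of every size.

### B. Passive admission control schemes

Following [1], a scheme has *passivity index* $\eta_i>0$ if a continuously differentiable storage function $V_i$, positive definite about $\mathbf x_i^*$, satisfies

$$\dot V_i\le-(\rho_i-\rho_i^*)(u_i-u_i^*)-\eta_i(\rho_i-\rho_i^*)^2 \tag{4}$$

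near the equilibrium. Theorem 1 of [1] proves local convergence for (1) when there are $\xi_{ij}>0$ such that

$$\eta_i>b_i+\sum_{j\ne i}\frac{w_{ji}b_j}{2\xi_{ji}}+\sum_{j\ne i}\frac{\xi_{ij}w_{ij}b_i}{2},\qquad i\in\mathcal N. \tag{5}$$

Here $b_i$ is the Lipschitz bound on $g_i$ used in [1], so $b_i\ge v_i$. Proposition 1 of [1] adds integral action.

The *normalized index* is $\hat\eta_i=\eta_i/v_i$. Inequality (4) implies

$$K_i\text{ is analytic on }\mathbb C_+\quad\text{and}\quad \operatorname{Re}K_i\ge\hat\eta_i\text{ there}. \tag{6}$$

To see this, start at $\mathbf x_i^*$ and apply $\rho_i=\rho_i^*+\varepsilon\varphi(t)$, with $\varphi$ continuous on a finite interval. Integrate (4), divide by $\varepsilon^2$ and let $\varepsilon\to0$. The linearization minus $\eta_i$ is then passive from zero initial state, so its transfer function is positive real [18].

## IV. Traffic Network Stability

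### A. Known mean trip lengths

The answer to the first part of Problem 1 compares two sets in the complex plane:

$$\mathcal Q=\{x+\mathrm iy:\ |y|<\pi,\ x\le y\cot y\},$$

$$\mathcal D(\kappa,k,\sigma)=\{h:\ |h-\kappa+k|\le\sigma|h-\kappa|\}=\Big\{\kappa-\frac{k}{1-\mu}:\ |\mu|\le\sigma\Big\},$$

where $0\cot0=1$. The set $\mathcal Q$ is closed and convex, and its rightmost point is $1$. The set $\mathcal D$ is the disk with centre $\kappa-k/(1-\sigma^2)$ and radius $\sigma|k|/(1-\sigma^2)$. The condition is

$$\mathcal D(\kappa,k,\sigma)\subset\mathcal Q\setminus\{1\}. \tag{7}$$

It involves three numbers, all belonging to a single region.

**Theorem 1.**

(i) On any network, let the schemes be memoryless and let every $(\kappa_i,k_i,\sigma_i)$ satisfy (7). Then the equilibrium is exponentially stable for all laws.

(ii) Let a scheme, memoryless or dynamic, have a finite gain $k$ that violates (7). Then, on some ring using this scheme in every region, the equilibrium is not exponentially stable for some laws.

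(iii) If the scheme in (ii) is memoryless and $\mathcal D\not\subset\mathcal Q$, then some such ring is unstable under a common Erlang law of every sufficiently high order.

*Proof.* See Appendix B. ∎

The next theorem applies even when the designer knows the network and uses different dynamics in different regions.

**Theorem 2.**

(i) On any network, if at least one scheme has integral action, then some laws make the equilibrium unstable.

(ii) Fix $\kappa$ and $\sigma$. Let $\mathcal B\subset\mathbb R$ be a closed set such that $\mathcal D(\kappa,k,\sigma)\not\subset\mathcal Q$ for all $k\in\mathcal B$. There is $n_0$ such that, on every ring with $n\ge n_0$ and for all schemes with $k_1,\dots,k_n\in\mathcal B$, some laws make the equilibrium unstable.

*Proof.* See Appendix C. ∎

**Corollary 1.** Let $\bar k=\pi(1/\sigma-\sigma)$. On every sufficiently long ring, any schemes with $|k_i|\in[\bar k,\infty]$ for all $i$ are destabilized by some laws. This covers every design satisfying (4) and (5) in either of the following cases:

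- $1-\sigma\le1/7$, with arbitrary $\xi_{ij}$;
- $1-\sigma\le1/(1+\pi)$, with all $\xi_{ij}=1$.

*Proof.* A disk of radius at least $\pi$ does not fit in $\mathcal Q$. Apply Theorem 2 with $\mathcal B=\{k:|k|\ge\bar k\}$. In the first case, (5) and (6) give $k_i>1>13\pi/42\ge\bar k$. In the second they give $k_i>1+\sigma\ge\bar k$. ∎

These parameter values are not extreme. The 20-region example of [1], which is not a ring, uses $\xi_{ij}=1$ and has $w_{ii}<1/(1+\pi)$ in 17 regions.

A congested region also needs a minimum gain. The two requirements meet at an explicit level of congestion.

**Corollary 2.** Put $t=\sqrt{1-\sigma^2}/\sigma$, and let $y_0$ attain

$$\bar\kappa(\sigma)=\max_{0<y<\pi}\,(y\cot y+ty).$$

If $\kappa\le\bar\kappa(\sigma)$, the proportional gain $k=ty_0$ satisfies (7). If $\kappa>\bar\kappa(\sigma)$, then on every sufficiently long ring, every choice of schemes is destabilized by some laws.

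*Proof.* See Appendix D. ∎

### B. Known variance bounds

The laws constructed for Theorem 2 depend on the schemes and contain rare, very long trips. A variance bound excludes them. By Theorem 1(iii), such a bound does not help memoryless schemes with $\mathcal D\not\subset\mathcal Q$. It does help dynamic schemes, at the following cost.

**Theorem 3.** Fix $\sigma\in(0,1)$ and $\gamma>0$, and put

$$\nu=\frac{\pi}{2\arccos\sigma}>1,\qquad \omega_0=\pi\max\{2,1/\gamma\}.$$

(i) Let a scheme have normalized index $\hat\eta>0$. Suppose the equilibrium is stable on every ring whose regions all use this scheme and share a law of variance at most $\gamma^2$. Then, with $M=\max\{\hat\eta,\ \kappa-1-\omega_0\}$,

$$K(\omega_0)\ge M,\qquad 2K(x)+x\ge K(\omega_0)\Big(\frac{x}{\omega_0}\Big)^{1-1/\nu}\quad\text{for }x\ge\omega_0. \tag{8}$$

Consequently,

$$\|K\|\ge\omega_0\Big(\frac{M}{3\omega_0}\Big)^{\nu}.$$

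(ii) There is a constant $C=C(\sigma,\gamma)$ such that, for all $\hat\eta>0$ and $\kappa\ge0$, one can construct a linear scheme with a Hurwitz state matrix, normalized index $\hat\eta$, and

$$\|K\|\le C(1+\hat\eta+\kappa)^\nu.$$

Any network in which each region uses the scheme constructed for its own parameters is exponentially stable for all laws of variance at most $\gamma^2$.

*Proof.* See Appendix E. ∎

The least peak gain is thus of order $(\hat\eta+\kappa)^\nu$ as $\hat\eta+\kappa\to\infty$. The exponent does not depend on the variance bound, and it diverges as $\sigma\to1$.

**Remark 1.** The schemes in Sections V-A to V-E of [1] have $K$ nonincreasing on the positive real axis. For such schemes, (8) at $x=3^{\nu/(\nu-1)}\omega_0$ gives $\hat\eta\le3^{\nu/(\nu-1)}\omega_0$. Their admissible indices therefore remain bounded even when a variance bound is known.

**Remark 2.** These results do not contradict [1], which concerns (1). They do not cover nonsmooth or time-varying schemes. The stability statements do not assert a region of attraction that is uniform over the laws.

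## V. Examples of Vehicular Admission Control Dynamics

### A. Proportional control on four free-flowing regions

Take a ring with $n=4$ on the free-flow branch of a triangular MFD, so that $\kappa=0$. Constant admission has $k=0$ and satisfies (7), so it is stable for all laws. We show that every common proportional gain $k>\bar k$ is unstable for Erlang laws of sufficiently high order.

For $X\equiv1$, the characteristic function (11) of Appendix A vanishes at any $z\ne0$ with $e^z(k+z)=k-\mathrm i\sigma z$. Consider

$$f(z)=z-2\pi\mathrm i+\log(k+z)-\log(k-\mathrm i\sigma z)$$

on the rectangle $z=x+\mathrm i\omega$, with $0\le x\le x_1$ and $\pi\le\omega\le2\pi$. The difference of the logarithms has imaginary part in $(0,\pi)$. Hence $\operatorname{Im}f<0$ on the bottom side and $\operatorname{Im}f>0$ on the top side. On the left side,

$$\operatorname{Re}f=\tfrac12\log\frac{k^2+\omega^2}{(k+\sigma\omega)^2}<0,$$

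because $\omega(1-\sigma^2)<2k\sigma$. On the right side, $\operatorname{Re}f>0$ for large $x_1$. The Poincaré–Miranda theorem gives a zero of $f$ in $\mathbb C_+$, and Lemma 3 gives instability.

Summing (5) around the ring shows that a common gain satisfying it has $k>1+\sigma$. For $\sigma=0.8$ this means $k>1.8$, whereas $\bar k\approx1.41$. Every such design therefore destabilizes a network that was stable without feedback.

### B. A parabolic MFD

For $g(\rho)\propto\rho(1-\rho/\rho^J)$, we have $\kappa=\rho^*/(\rho^J-\rho^*)$. With $\sigma=0.8$, Corollary 2 gives $y_0\approx0.98$ and $\bar\kappa\approx1.39$. A guarantee for all networks and all laws is therefore available up to $\rho^*\approx0.58\rho^J$ and no further. The critical density is $0.5\rho^J$. Under a variance bound, the exponent in Theorem 3 is $\nu\approx2.44$.

### C. Proportional control with predecessor densities

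The limits above come from the information restriction in (3). Suppose each region also knows its incoming splits and its predecessors' densities, and applies

$$u_i=u_i^*-\eta_i(\rho_i-\rho_i^*)+\sum_{j\ne i}w_{ji}\eta_j(\rho_j-\rho_j^*).$$

Substitution in the linearization (12) gives the equations for constant admission, with $\kappa_i$ replaced by $\kappa_i-\eta_i/v_i$. The proof of Theorem 1(i) does not use the sign of $\kappa_i$. The equilibrium is therefore exponentially stable on every network and for all laws whenever $\eta_i>-g_i'(\rho_i^*)$ for all $i$, with no upper limit on the gains.

## VI. Conclusions

For smooth decentralized schemes, trip-length uncertainty turns the lower bound on the gain in [1] into a two-sided condition. When only the mean is known, (7) is the exact condition for a local exponential stability guarantee on all networks, and proportional control attains it. When a variance bound is known, passive designs recover arbitrary indices and congestion levels, at a peak gain of order $(\hat\eta+\kappa)^\nu$. Sharing densities with successor regions removes these restrictions. The nonlinear behaviour after loss of stability, and the limits of adaptive schemes, remain open.

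## Appendix A: Preliminary Lemmas

For a random length $X$ with mean one, define

$$\Phi(z)=\frac{1-e^{-z}}z,\qquad E(z)=\mathbb E[X\Phi(zX)]=\frac{1-\mathbb Ee^{-zX}}{z},\qquad H=\frac1E.$$

We call $E$ the *transform* of $X$. For a law, $E(z)=\mathbf 1^T(zI-S)^{-1}\boldsymbol\alpha$. For each region put

$$P=1+(K-\kappa)E,\qquad R=1-(\kappa+z)E,\qquad T=\frac RP=\frac{H-z-\kappa}{H-\kappa+K}, \tag{9}$$

and let

$$\Delta(s)=\det\big(\operatorname{diag}P_i(\tau_is)-W^T\operatorname{diag}R_i(\tau_is)\big). \tag{10}$$

On a ring we choose the time unit so that $\tau=1$. Then

$$\Delta=\prod_iP_i-\sigma^n\prod_iR_i. \tag{11}$$

**Lemma 1.** Fix the laws.

(i) If $\Delta$ has a zero in $\mathbb C_+$, the equilibrium is unstable. If $\Delta(0)=0$, it is not exponentially stable.

(ii) Suppose each scheme is memoryless or has a Hurwitz linearized state matrix. Suppose also that each $P_i$ has no zero in $\overline{\mathbb C}_+$, and that $\sigma_i|T_i(\mathrm i\omega)|<1$ for all $\omega\ge0$. Then the equilibrium is exponentially stable.

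*Proof.* The derivative of $g_i(\rho)/\rho$ at $\rho_i^*$ is $-\kappa_iv_i/\rho_i^*$, and $S_i\mathbf m_i^*=-\rho_i^*\boldsymbol\alpha_i$. The linearization of (2) is therefore

$$
\begin{aligned}
L_i\,\delta\dot{\mathbf m}_i&=v_iS_i\,\delta\mathbf m_i+\boldsymbol\alpha_ie_i,\\
\delta o_i&=-v_i\mathbf 1^TS_i\,\delta\mathbf m_i-\kappa_iv_i\,\delta\rho_i,\\
e_i&=\delta u_i+\kappa_iv_i\,\delta\rho_i+\sum_{j\neq i}w_{ji}\,\delta o_j.
\end{aligned}\tag{12}
$$

Regard the $e_i$ as inputs. With $z=\tau_is$, we have $v_i\delta\rho_i=E_ie_i$, $\delta u_i=-K_iE_ie_i$ and $\delta o_i=R_ie_i$. The last line of (12) closes the loop by state feedback. By the matrix determinant lemma, the closed-loop Jacobian $J$ satisfies

$$\det(sI-J)=p(s)\Delta(s),$$

where $p$ is the product of the characteristic polynomials of the $S_i/\tau_i$ and of the controller state matrices. Every zero of $\Delta$ is thus an eigenvalue of $J$. This proves (i) by linearization [19].

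In (ii), $p$ is Hurwitz. Also $T_i\to0$ at infinity, because $zE_i\to1$. The maximum principle gives $\sigma_i|R_i|<|P_i|$ on $\overline{\mathbb C}_+$. The matrix in (10) is then strictly column diagonally dominant there, so $J$ is Hurwitz. ∎

**Lemma 2.** For every law, $H$ is analytic on $\overline{\mathbb C}_+$, $H(0)=1$, and $H(\overline{\mathbb C}_+)$ avoids the interior of $\mathcal Q$. For $\omega>0$ and real $\kappa$,

$$\operatorname{Im}H(\mathrm i\omega)>\omega/2,\qquad |H(\mathrm i\omega)-\mathrm i\omega-\kappa|<|H(\mathrm i\omega)-\kappa|. \tag{13}$$

*Proof.* We have $E(0)=1$. Since $X$ has a density, $|\mathbb Ee^{-zX}|<1$ on $\overline{\mathbb C}_+\setminus\{0\}$. Hence $E\ne0$ and $\operatorname{Re}(H/z)>1/2$ there, which gives (13).

On the convex cone $\{re^{-\mathrm i\phi}:r\ge0,\ 0\le\phi<\pi\}$, define

$$\Gamma(re^{-\mathrm i\phi})=rf(\phi),\qquad f(\phi)=\phi/\sin\phi.$$

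Since $(\log f)''=\sin^{-2}\phi-\phi^{-2}>0$, we have $f+f''>0$. This makes the homogeneous function $\Gamma$ convex.

For $\theta>0$, write $\theta/2=\phi+\pi l$, with $0\le\phi<\pi$ and $l\geq0$ an integer. Then

$$\Phi(\mathrm i\theta)=e^{-\mathrm i\phi}\frac{\sin\phi}{\phi+\pi l},\qquad\text{so}\qquad\Gamma(\Phi(\mathrm i\theta))\le1.$$

Because $\mathbb EX=1$, the value $E(\mathrm i\omega)$ is an average of such points. Thus $\Gamma(E(\mathrm i\omega))\le1$.

Write $H(\mathrm i\omega)=x+\mathrm iy$, with argument $\phi\in(0,\pi)$. The last inequality says that $y\ge\phi$. Either $y\ge\pi$, or $x=y\cot\phi\ge y\cot y$. Together with conjugate symmetry, this shows that $H(\mathrm i\mathbb R)$ avoids $\operatorname{int}\mathcal Q$.

Finally, $H\to\infty$ at infinity. The set $H(\mathbb C_+)\cap\operatorname{int}\mathcal Q$ is therefore both open and closed in the connected set $\operatorname{int}\mathcal Q$. It omits $0$, so it is empty. ∎

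Call a distribution *discrete* if it has mean one and finite support in $(0,\infty)$. Its *smoothing of order $q$* replaces each atom by an Erlang distribution of order $q$ with the same mean. The smoothing is a law, and its second moment is $1+1/q$ times the original one.

**Lemma 3.** Form $\Delta$ from functions $E_i$, each of which is either the transform of a discrete distribution or equal to $\theta\Phi(cz)$, with $0\le\theta<1$ and $c\ge1$. Suppose $\Delta\not\equiv0$, and $\Delta$ vanishes at some $s\in\mathbb C_+$ where all $K_i(\tau_is)$ are finite. Then some laws make the equilibrium unstable. If all the distributions are discrete, their smoothings of every sufficiently high order do so.

*Proof.* By Hurwitz's theorem and Lemma 1, it suffices to approximate each $E_i$ by transforms of laws, locally uniformly on $\mathbb C_+$. For a discrete distribution, this follows from $(1+zx/q)^{-q}\to e^{-zx}$.

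For $\theta\Phi(cz)$, place mass $\theta/c$ at $c$ and mass $1-\theta/c-\varepsilon$ at $\varepsilon$. Place the remaining mass $\varepsilon$ at the point that makes the mean one. This point is positive for small $\varepsilon$, since $\theta<1$. As $\varepsilon\to0$, the last two atoms contribute $O(\varepsilon)$ to $\mathbb E[1-e^{-zX}]$, locally uniformly. The transforms therefore tend to $\theta\Phi(cz)$. ∎

**Lemma 4.** Let $K$ be analytic on $\mathbb C_+$, and form $P$ and $R$ from a discrete distribution. Suppose $\sigma|R|\ge|P|$ at some point of $\mathbb C_+$. Then some ring using this scheme in every region is unstable under a common smoothing of every sufficiently high order.

*Proof.* As $z\to+\infty$, $P\to1$ and $R\to0$. Hence $\Delta=P^n-\sigma^nR^n\not\equiv0$. If $P$ and $R$ both vanish at the given point, so does $\Delta$.

Otherwise, $\sigma T$ is a nonconstant meromorphic function on $\mathbb C_+$. Its image is open and connected, and contains points of modulus below one and of modulus at least one. It therefore contains an arc of the unit circle, and hence an $n$th root of unity for some $n\ge2$. For this $n$, $\Delta$ has a zero in $\mathbb C_+$. In both cases Lemma 3 applies. ∎

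## Appendix B: Proof of Theorem 1

*(i)* Fix a region. The real point $\kappa-k$ belongs to $\mathcal D$. By (7) it is less than $1$, so it lies in $\operatorname{int}\mathcal Q$. Lemma 2 then shows that $P=E\,(H-\kappa+k)$ has no zero in $\overline{\mathbb C}_+$.

The open set $\{h:|h-\kappa+k|<\sigma|h-\kappa|\}$ lies in $\operatorname{int}\mathcal Q$, so $H$ avoids it. At $z=\mathrm i\omega$ with $\omega>0$, (13) gives

$$|H-\kappa+k|\ge\sigma|H-\kappa|>\sigma|H-z-\kappa|.$$

At $z=0$ the first inequality is strict, because $H(0)=1\notin\mathcal D$. Thus $\sigma|T(\mathrm i\omega)|<1$ for all $\omega\ge0$, and Lemma 1(ii) applies.

*(ii)* If $\mathcal D\not\subset\mathcal Q$, apply Theorem 2(ii) with $\mathcal B=\{k\}$. Its proof does not use Theorem 1. Otherwise $1\in\mathcal D\subset\mathcal Q$, so $1$ is a boundary point of $\mathcal D$ and $|1-\kappa+k|=\sigma|1-\kappa|$. On the two-region ring, $\Delta(0)=0$ for all laws, and Lemma 1(i) applies.

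*(iii)* Take $X\equiv1$, so that $E=\Phi$. If $\kappa-k>1$, then $P$ has a positive real zero and Lemma 4 applies.

Otherwise $\kappa-k\in\mathcal Q$. Since $\mathcal D\not\subset\mathcal Q$, we have $k\ne0$, and $\kappa-k$ is an interior point of $\mathcal D$. The interior of $\mathcal D$ thus meets both $\mathcal Q$ and its complement. It therefore contains a boundary point $h=y\cot y+\mathrm iy$ of $\mathcal Q$. At $z=2\mathrm iy$ we have $H=h$ and $H-z=\bar h$, so $|P|<\sigma|R|$. This inequality persists at nearby points of $\mathbb C_+$, and Lemma 4 applies. ∎

## Appendix C: Proof of Theorem 2

*(i)* Let $K_1(z)\sim cz^{-p}$ at zero, with $c\ne0$ real and $p\ge1$. Choose the time unit so that $\tau_1=1$. Set $E_j=0$ for $j\ne1$, which gives $P_j=R_j=1$. Linearity of (10) in its first column yields

$$\Delta=d_0R_1+d_1(P_1-R_1).$$

Here $d_0=\det(I-W)$, and $d_1$ is the principal minor of $I-W$ omitting index $1$. Both are positive, since the row sums of $W$ are below one.

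Take $E_1(z)=\beta\lambda^{-p}\Phi(\lambda z)$, with $\beta>0$ fixed. Since $P_1-R_1=(K_1+z)E_1$, as $\lambda\to\infty$ we have

$$\Delta(\zeta/\lambda)\to d_0+d_1\beta c\,\Phi(\zeta)\zeta^{-p} \tag{14}$$

locally uniformly on $\mathbb C_+$.

There is $\zeta_0\in\mathbb C_+$ at which $c\,\Phi(\zeta_0)\zeta_0^{-p}$ is real and negative. For $c<0$, take $\zeta_0=1$. For $c>0$, consider the continuous function

$$(p+1)\arg\zeta-\arg(1-e^{-\zeta}),\qquad\zeta\in\mathbb C_+.$$

It vanishes at $1$ and tends to $(p+1)\pi/2+\pi/4>\pi$ as $\zeta\to3\pi\mathrm i/2$. It therefore equals $\pi$ at some $\zeta_0$.

Choose $\beta$ so that the nonconstant limit in (14) vanishes at $\zeta_0$. By Hurwitz's theorem, for large $\lambda$ the function $\Delta$ has a zero $\zeta_\lambda/\lambda\in\mathbb C_+$, with $\zeta_\lambda\to\zeta_0$. These zeros tend to the origin, so they eventually avoid all controller poles. Fix such a $\lambda\ge1$ with $\beta\lambda^{-p}<1$, and apply Lemma 3.

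*(ii) Choice of the ring.* Put $h(k,\vartheta)=\kappa-k/(1-\sigma e^{\mathrm i\vartheta})$, and let $k\in\mathcal B$. Since $\mathcal Q$ is convex, some boundary point of $\mathcal D$ lies outside it. Since $\mathcal Q$ is also closed and symmetric, there is a compact interval $I\subset(0,\pi)$ of positive length such that $h(k',\vartheta)\notin\mathcal Q$ for all $\vartheta\in I$ and all $k'$ near $k$.

For all large $|k|$, the interval $[\pi/3,2\pi/3]$ works, because $|\operatorname{Im}h|>\pi$ there. By compactness, the intervals can be chosen with length at least some $\ell>0$ for all $k\in\mathcal B$. Take $n_0\ge2\pi/\ell$.

*Choice of the laws.* Let $n\ge n_0$, and suppose first that no $k_i$ is zero. The imaginary part of $h(k_i,\vartheta)$ is nonzero with constant sign on the interval $I_i$ belonging to $k_i$. Replace $I_i$ by $-I_i$ if necessary to make it positive.

The sum of the intervals has length at least $2\pi$, so we can choose $\vartheta_i\in I_i$ with $\sum_i\vartheta_i\in2\pi\mathbb Z$. The points $h_i=h(k_i,\vartheta_i)$ satisfy

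$$h_i-\kappa+k_i=\sigma e^{\mathrm i\vartheta_i}(h_i-\kappa). \tag{15}$$

Let $\phi_i=\arg h_i\in(0,\pi)$. The condition $h_i\notin\mathcal Q$ means that $\operatorname{Im}h_i>\phi_i$. At $\zeta=\mathrm i$, the equation

$$\theta_i\Phi(c_i\zeta)=1/h_i \tag{16}$$

is therefore solved by $c_i=2\phi_i$ and $\theta_i=\phi_i/\operatorname{Im}h_i\in(0,1)$.

The map $(\theta,c)\mapsto\theta\Phi(\mathrm ic)$ is a local diffeomorphism there, since its argument is $-c/2$ and its modulus is a positive multiple of $\theta$. By the implicit function theorem, all the equations (16) have solutions $\theta_i\in(0,1)$, $c_i>0$ at a common $\zeta_0\in\mathbb C_+$ near $\mathrm i$.

With these solutions, take $E_i(z)=\theta_i\Phi(\lambda c_iz)$. As $\lambda\to\infty$, locally uniformly on $\mathbb C_+$,

$$\Delta(\zeta/\lambda)\to\prod_i\big[1+(k_i-\kappa)\theta_i\Phi(c_i\zeta)\big]-\sigma^n\prod_i\big[1-\kappa\theta_i\Phi(c_i\zeta)\big]. \tag{17}$$

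By (15) and (16), this limit vanishes at $\zeta_0$.

If some $k_j$ is zero, then $\kappa\notin\mathcal Q$, so $\kappa>1$. In this case take all $c_i=1$ and all $\theta_i=\theta\in(1/\kappa,1)$. Both products in (17) then contain the factor $1-\kappa\theta\Phi(\zeta)$, which has a positive real zero.

In both cases the limit in (17) tends to $1-\sigma^n\ne0$ as $\zeta\to+\infty$, so it is not identically zero. Hurwitz's theorem and Lemma 3 finish the proof as in (i). ∎

## Appendix D: Proof of Corollary 2

The linear functional $F(h)=\operatorname{Re}h+t\operatorname{Im}h$ has norm $1/\sigma$, and its maximum on $\mathcal Q$ is $\bar\kappa$. Its maximum on $\mathcal D(\kappa,k,\sigma)$ is

$$\kappa+\frac{|k|-k}{1-\sigma^2}\ge\kappa.$$

If $\kappa>\bar\kappa$, no such disk lies in $\mathcal Q$. Theorem 2, with $\mathcal B=\mathbb R$, then covers every choice of schemes.

For the other direction, we inscribe a disk in $\mathcal Q$ at $h_0=y_0\cot y_0+\mathrm iy_0$. Along the upper boundary of $\mathcal Q$, the coordinate $x=y\cot y$ decreases from $1$ to $-\infty$. We claim that $U=x^2+y^2$ is a strictly convex function of $x$ on this curve.

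For $l\geq1$, put $a_l=y^2/(l^2\pi^2-y^2)$ and $p_l=a_l(1+a_l)$, and let $\partial=\frac y2\frac d{dy}$. Then $\partial a_l=p_l$ and $\partial p_l=(1+2a_l)p_l$. The partial fraction expansion of the cotangent gives

$$x=1-2\sum a_l,\qquad U=x-2\partial x=x+4\sum p_l.$$

Therefore $dU/dx=-1-4\bar a$, where $\bar a=\sum a_lp_l/\sum p_l$. Moreover,

$$\partial\bar a=\frac{\sum p_l^2+2\sum p_l(a_l-\bar a)^2}{\sum p_l}>0.$$

Since $x$ decreases with $y$, the derivative $dU/dx$ increases strictly with $x$. This proves the claim.

Let $U_0$ be the tangent line to $U$ at $x=\operatorname{Re}h_0$. The set

$$\mathcal D_0=\{x+\mathrm iy:\ x^2+y^2\le U_0(x)\}$$

is a disk containing $h_0$, with a real centre $c$ and a radius $r$. It misses the line $x=1$, because $U_0(1)<U(1)=1$. Since $\mathcal Q=\{x\le1,\ x^2+y^2\le U(x)\}$ and $U_0\le U$, we obtain $\mathcal D_0\subset\mathcal Q\setminus\{1\}$.

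It follows that $h_0$ maximizes $F$ on $\mathcal D_0$. Hence $h_0=c+r\sigma(1+\mathrm it)$, which gives $r=y_0/(\sigma t)$ and $c=\bar\kappa-r/\sigma$. These are the radius and centre of $\mathcal D(\bar\kappa,ty_0,\sigma)$. Decreasing $\kappa$ translates this disk to the left, which preserves (7). ∎

## Appendix E: Proof of Theorem 3

Put $a=1-1/\nu\in(0,1)$, so that $\sin(a\pi/2)=\sigma$.

### A. Lower bound

By (6) and Lemma 4, every discrete distribution of variance below $\gamma^2$ satisfies

$$\sigma|R|<|P|\quad\text{on }\mathbb C_+. \tag{18}$$

Take $X\equiv1$. Then $P$ has no positive real zero and tends to $1$ at $+\infty$, so $H(x)-\kappa+K(x)>0$ for $x>0$. Since $H(x)=x+x/(e^x-1)\le x+1$, this and (6) give $K(\omega_0)\ge M$.

Next let $\omega>\omega_0$, with $\mathrm i\omega$ not a pole of $K$, and let $|\mu|=1$ with $\mu\ne1$. The real solutions $x$ of $e^{-\mathrm i\omega x}=\mu$ have spacing $2\pi/\omega<1$. Two consecutive solutions enclosing $1$ support a discrete distribution of variance at most $\pi^2/\omega^2<\gamma^2$. For this distribution, $H(\mathrm i\omega)=\mathrm i\omega/(1-\mu)$. As $\mu$ varies, this value covers the whole line $\operatorname{Im}H=\omega/2$.

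Define the positive real function $G(z)=K(z)+z/2$, and write $G(\mathrm i\omega)=A+\mathrm iB$. Passing to the boundary in (18), with $x=\operatorname{Re}H-\kappa$, gives

$$\sigma^2x^2\le(x+A)^2+B^2\qquad\text{for all real }x.$$

The choice $x=-A/(1-\sigma^2)$ yields

$$|B|\ge A\tan(a\pi/2). \tag{19}$$

Since $A\ge\hat\eta>0$, the function $B$ does not vanish. It is positive for large $\omega$, because $K$ is proper.

The function $K$ has no pole $\mathrm i\omega$ with $\omega>\omega_0$. Otherwise, consider the highest one. Imaginary poles of a positive real function are simple with positive residue, so $B\to-\infty$ as $\omega$ decreases to that pole. This would force a zero of $B$ at a higher frequency. Thus $B>0$ throughout $(\omega_0,\infty)$, and (19) gives $\arg G(\mathrm i\omega)\ge a\pi/2$ there.

The function $\arg G$ is bounded and harmonic on $\mathbb C_+$, and odd under conjugation. Its Poisson representation and the Cauchy–Riemann equations give, for $x\ge\omega_0$,

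$$\log\frac{G(x)}{G(\omega_0)}=\frac2\pi\int_0^\infty\arg G(\mathrm i\omega)\Big(\frac{\omega}{\omega^2+\omega_0^2}-\frac{\omega}{\omega^2+x^2}\Big)d\omega .$$

The kernel is nonnegative and has total integral $\log(x/\omega_0)$. Its integral over $[0,\omega_0]$ is at most $\frac12\log2$, and $\arg G\ge-\pi/2$ on that interval. Hence

$$\log\frac{G(x)}{G(\omega_0)}\ge a\log\frac x{\omega_0}-\log2,$$

which proves (8).

Finally, put $x_0=\omega_0(M/(3\omega_0))^\nu$. If $M\ge3\omega_0$, then (8) gives $2K(x_0)+x_0\ge3x_0$. Otherwise $x_0\le M\le K(\omega_0)$. In both cases $\|K\|\ge x_0$. ∎

### B. Upper bound

*Construction.* Put

$$k=\hat\eta+2\kappa+6,\qquad \omega_1=\frac1{1+\gamma^2},\qquad \varepsilon=\frac{1-\sigma}{10},\qquad \Sigma=\{\zeta:\operatorname{Im}\zeta\ge\sigma|\zeta|\}.$$

Let $\Psi(z)=(1+z)^a-1$. For $\omega>0$,

$$\Psi(\mathrm i\omega)=a\int_0^\omega\mathrm i(1+\mathrm it)^{a-1}dt,$$

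and the integrand has argument in $(a\pi/2,\pi/2]$. Thus $\Psi(\mathrm i\omega)$ has argument in the same range, and $|\Psi(\mathrm i\omega)|\le\omega^a$. Also,

$$\psi(\omega)=\operatorname{Im}\big(e^{-\mathrm ia\pi/2}\Psi(\mathrm i\omega)\big)$$

is positive and increasing.

Set $c=1/\psi(\omega_1)$. For $\omega\ge\omega_1$, the number $\zeta=1+c\Psi(\mathrm i\omega)$ has positive real part and satisfies $\operatorname{Im}(e^{-\mathrm ia\pi/2}\zeta)\ge1-\sigma>0$. It therefore lies in $\Sigma$.

Define

$$\Lambda=\Big(\frac{k(1+c)}{\varepsilon}\Big)^{\nu},\qquad r(z)=(1+z/\Lambda)^{-a},\qquad \tilde K=k(1+c\Psi r).$$

At $z=\mathrm i\omega$ with $\omega\ge0$, the argument of $r$ lies in $(-a\pi/2,0]$, and

$$\operatorname{Re}(\Psi r)\ge0,\qquad|\Psi r|\le\Lambda^a,\qquad 1-|r|\le\omega/\Lambda,\qquad|\arg r|\le\omega/\Lambda.$$

For $\omega\ge\omega_1$, comparison with the point $|r|\,k(1+c\Psi)\in\Sigma$ gives

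$$\operatorname{dist}(\tilde K(\mathrm i\omega),\Sigma)\le k(1+c\Lambda^a)\frac\omega\Lambda\le k(1+c)\Lambda^{-1/\nu}\omega=\varepsilon\omega.$$

The function $\tilde K$ is analytic on $\mathbb C_+$, real on the positive axis, and continuous on $\overline{\mathbb C}_+\cup\{\infty\}$. The maximum principle gives $\operatorname{Re}\tilde K\ge k$ and $\|\tilde K\|\le k(1+c)\Lambda^a=\varepsilon\Lambda$.

Polynomials are dense in the disk algebra. We can therefore choose a real polynomial $K$ in $(1-z)/(1+z)$ with $\|K-\tilde K\|\le\varepsilon\omega_1$. Then

$$\operatorname{Re}K>k-1\ \text{ on }\overline{\mathbb C}_+,\qquad \operatorname{dist}(K(\mathrm i\omega),\Sigma)\le2\varepsilon\omega\ \text{ for }\omega\ge\omega_1, \tag{20}$$

and $\|K\|\le\varepsilon\Lambda+1\le C(1+\hat\eta+\kappa)^\nu$.

The scheme is a minimal realization of $vK(\tau s)$, with input $\rho^*-\rho$ and output $u-u^*$. Its state matrix is Hurwitz. By the positive real lemma [19], it satisfies (4) with $\eta=v\hat\eta$ and a quadratic storage function.

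*Stability.* Fix a law of variance at most $\gamma^2$, and put $Z=H-\kappa+K$. We check the hypotheses of Lemma 1(ii).

For $0\le\omega\le\omega_1$, we have $|E(\mathrm i\omega)-1|\le\omega\,\mathbb EX^2/2\le1/2$, so $|H|\le2$. By (13) and (20),

$$\operatorname{Re}Z>k-3-\kappa>\kappa+2\ge|H-\mathrm i\omega-\kappa|.$$

Hence $|T|<1$ in this range.

For $\omega\ge\omega_1$, (20) gives $\sigma|K|-\operatorname{Im}K\le4\varepsilon\omega<(1-\sigma)\omega/2$. Therefore

$$d:=\omega+2\operatorname{Im}K>\sigma(2|K|+\omega).$$

By (13), $\operatorname{Im}Z>d/2$, so $1/Z$ lies in the disk with centre $-\mathrm i/d$ and radius $1/d$. It follows that $T=1-(K+\mathrm i\omega)/Z$ lies in the disk with centre $\mathrm i\bar K/d$ and radius $|K+\mathrm i\omega|/d$. Thus

$$|T|\le\frac{2|K|+\omega}{d}<\frac1\sigma.$$

It remains to exclude zeros of $P$. Replace $K$ by $(1-t)k+tK$, with $0\le t\le1$. For every $t$, we still have $\operatorname{Re}Z>0$ when $0\le\omega\le\omega_1$, and $\operatorname{Im}Z>0$ when $\omega\ge\omega_1$. So $P=EZ$ has no imaginary zero, and it tends to $1$ at infinity uniformly in $t$. By the argument principle, its number of zeros in $\mathbb C_+$ does not depend on $t$. At $t=0$ there are none, by Lemma 2 and $\kappa-k<1$.

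These checks hold in each region separately, so Lemma 1(ii) gives exponential stability on every network. ∎
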